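\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,algorithm}
\allowdisplaybreaks
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{Control Reconfiguration of Partially Actuated Gradient Systems: Acceleration and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that can be reverse-engineered as a gradient descent algorithm can be accelerated by momentum if every state has an input. This paper asks what is attainable when only some states have one. Let the objective be smooth and strongly convex, let $\mu$ be the rate guaranteed for the original system, and let $\nu>\mu$ be the rate guaranteed when the actuated states are pinned. For linear systems, a decentralized periodic redesign that knows only $\mu$ and $\nu$ attains a rate of order $\sqrt{\mu\nu}$, with a disturbance gain polynomial in $1/\mu$. No redesign with gain $M\ge8$ exceeds order $\sqrt{\mu\nu}\ln M$. For nonlinear systems pinned by a known proportional feedback of static loop gain at most $\nu/\mu-1$, we attain $\sqrt{\mu\nu}$ up to a factor $2^{O(\log^*(\nu/\mu))}$. No redesign exceeds order $\sqrt{\mu\nu}$ on this class, even a centralized nonlinear one with unbounded inputs. Linear time-invariant filters on the actuated channel, including constant momentum, improve on $\mu$ by at most a constant factor. The three impossibility results concern deterministic redesigns and the worst case over all dimensions. They hold for $\nu\le1/60$, $\nu/\mu\ge10$ and, in the nonlinear class, a scalar pinning gain in $[3\nu,1/20]$.
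\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nfrastructure} is seldom upgraded all at once. A new congestion control protocol has to share links with sources that still run the old one. In a building, some temperatures are driven by controllers and the others follow heat conduction. In both cases part of the state evolves by a rule that the designer cannot touch. Any improvement has to enter through the input channels that are available.

Reverse- and forward-engineering is a systematic way to look for such improvements. It identifies the optimization problem that a closed-loop system solves, and then modifies the system as one would modify an algorithm. For example, \cite{kelly} interprets congestion control as utility maximization, and \cite{zhang} redesigns network systems for optimal steady states. Shu, Zhang, Li and Papachristodoulou \cite{shu} turn this idea to convergence speed, and pose the problem of accelerating a system without changing its input channels. For systems that perform gradient descent, they add heavy ball (HB) or accelerated gradient descent (AGD) dynamics, which raise the rate from order $\mu$ to order $\sqrt\mu$. These extra dynamics act on every state. If a single state has no input, they cannot be implemented.

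Other acceleration results also rely on access to the whole state. In consensus, \cite{oreshkin,sarlette} add memory to every node. For two blocks of variables, \cite{kovalev} obtains optimal complexity by extrapolating both blocks. Accelerated proximal methods \cite{guler,monteiro,catalyst} wrap momentum around an inner solver, and \cite{recapp} removes the logarithmic overhead of \cite{catalyst} with randomization and a solver that can be restarted at chosen points. Feedback optimization does keep a plant in the loop: \cite{hauswirth} quantifies a time-scale separation that suffices for stability, and \cite{bianchi} gives a condition under which none is needed. These works do not give the best rate that can be reached through a given set of inputs.

This paper determines that rate for two classes of systems, up to at most a logarithmic factor. It is the geometric mean $\sqrt{\mu\nu}$ of the original rate $\mu$ and the rate $\nu$ obtained by pinning the actuated states. Under full actuation $\nu$ is of order one and $\sqrt\mu$ is recovered. There are three contributions.
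\begin{itemize}
\item Periodic redesigns attain the geometric mean. For linear systems, the loss is a constant factor and no model is needed (Theorem~\ref{th:linup}). For nonlinear systems with a known pinning gain (Section~\ref{se:N}), the loss is $2^{O(\log^*(\nu/\mu))}$ (Theorem~\ref{th:nested}).
\item No deterministic redesign does substantially better in the worst case over all dimensions. For nonlinear systems the limit is $O(\sqrt{\mu\nu})$ (Theorem~\ref{th:nonlow}). Its proof rests on a convex system with two unactuated states that acts as a delay, however large the input is. For linear systems, exceeding $\sqrt{\mu\nu}$ by a large factor costs a disturbance gain exponential in that factor (Theorem~\ref{th:linlow}).
\item Linear time-invariant (LTI) filters of any order on the actuated channel cannot guarantee more than $O(\mu)$, already with one actuated and one unactuated state (Theorem~\ref{th:lti}).
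\end{itemize}
The last two items hold for $\nu\le1/60$, $\nu/\mu\ge10$ and, in the nonlinear class, a scalar pinning gain in $[3\nu,1/20]$.

Section~\ref{se:prelim} defines the target systems and the problem. Section~\ref{se:redesign} gives the redesigns and their limits, Section~\ref{se:examples} applies them to two examples, and Section~\ref{se:conclusion} lists what remains open.

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\|x\|_A^2=x^TAx$, $t_+=\max\{t,0\}$, and $\mathbf 1$ is a vector of ones. We write $f\in\mathscr S_{\mu,L}$ if $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The iterated logarithm $\log^*\kappa$ is the number of times $\log_2$ must be applied to $\kappa$ to obtain a value at most $1$. Throughout,
\begin{align*}
0<\mu<\nu\le1,\qquad \kappa=\nu/\mu,\qquad \sigma=1/(\kappa-1).
\end{align*}

\section{Preliminaries}\label{se:prelim}

Suppose that reverse-engineering has put a system in the form $z_{k+1}=z_k-P\nabla f(z_k)+B\Delta u_k$, where $P\succ0$ and $B$ describes the available inputs. In the linear case, this is Class-$\mathcal O$ of \cite{shu} with an input matrix. After the substitution $z\mapsto P^{-1/2}z$, a rotation and a change of input coordinates, it reads
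\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=x_k-\nabla_xf(x_k,y_k)+\Delta u_k\\
y_{k+1}&=y_k-\nabla_yf(x_k,y_k)
\end{align}
\end{subequations}
where $x\in\mathbb R^n$ is the \emph{actuated} state, $y\in\mathbb R^m$ is the \emph{legacy} state and $z=(x,y)$. From now on $B=[I\ \ 0]^T$. If $P$ is diagonal and the inputs act on individual states, the transformation only rescales and reorders them. The minimizer of $f$ is $z^*=(x^*,y^*)$. In both classes below $\nabla f$ is $1$-Lipschitz, which is the usual step size condition in these coordinates.

\subsection{Target Systems: Class-$\mathcal L$}

\noindent\textbf{Class-$\mathcal L(\mu,\nu)$}: System~\eqref{eq:sys} is in this class if $f$ is quadratic and its Hessian $Q$ satisfies $\mu I\preceq Q\preceq I$ and $Q_{yy}\succeq\nu I$.

Thus the system converges at rate $\mu$ when left alone, and at rate $\nu$ when $x$ is held constant. No controllability is assumed.

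\subsection{Target Systems: Class-$\mathcal N$}\label{se:N}

\noindent\textbf{Class-$\mathcal N(\mu,\nu,\Gamma)$}: Given an $n\times n$ matrix $\Gamma\succ0$, system~\eqref{eq:sys} is in this class if
\begin{align}\label{eq:N}
f+\tfrac12\|x\|_\Gamma^2\in\mathscr S_{\nu,1}\qquad\text{and}\qquad f-\tfrac\sigma2\|x\|_\Gamma^2\ \text{ is convex}.
\end{align}

By the first condition, the proportional feedback $\Delta u=-\Gamma(x-r)$ makes the system settle at rate $\nu$ for every set point $r$. We call this \emph{pinning}. The second condition bounds the static loop gain of this feedback by $\kappa-1$. Combining the two functions in~\eqref{eq:N} with weights $1/\kappa$ and $1-1/\kappa$ shows that $f\in\mathscr S_{\mu,1}$. Also $\Gamma\preceq I$, and the quadratic members of Class-$\mathcal N$ lie in Class-$\mathcal L$. Without legacy states, every $f\in\mathscr S_{\mu',1/2}$ satisfies~\eqref{eq:N} with $\Gamma=I/2$, $\nu=1/2$ and $\sigma=2\mu'$.

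\subsection{Motivating Applications}

\subsubsection{Congestion Control with Legacy Sources}
With quadratic utilities and linear link prices, primal congestion control is gradient descent with Hessian $Q=D_1+R^TD_2R$ \cite{shu}. Here $R$ is the routing matrix and $D_1,D_2$ are positive diagonal matrices. The upgraded sources form $x$ and the others form $y$.

\subsubsection{Diffusive Networks}
Thermal networks and leader-following consensus have objectives $\sum_{\{i,j\}}f_{ij}(z_i-z_j)+\sum_if_i(z_i)$. If $f_{ij}''$ and $f_i''$ stay between $c\in(0,1]$ times their nonnegative nominal values and those values, then
\begin{align}\label{eq:diff}
cQ\preceq\nabla^2f\preceq Q,\qquad Q_{ij}\le0\ \ (i\ne j),\qquad Q\mathbf 1\ge0
\end{align}
where $Q$ is the nominal Hessian. Usually only some nodes carry an actuator.

\subsection{Problem Setup}

\begin{defi}
A \emph{redesign} is a deterministic rule that computes $\Delta u_k$ from $(z_j,f(z_j),\nabla f(z_j))_{j\le k}$, the class parameters and the dimensions. It is \emph{local} if entry $i$ of $\Delta u_k$ uses only the parameters, $k$, and the histories of entry $i$ of $x$ and of $\nabla_xf$. It has \emph{rate} $\rho>0$ on a class if, for some $M$ independent of $f$, $z_0$ and the dimensions,
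\begin{align*}
\|z_k-z^*\|\le Me^{-\rho k}\|z_0-z^*\|,\qquad\forall k\ge0.
\end{align*}
It has \emph{rate $\rho$ with gain $M$} if, when arbitrary disturbances $d_k\in\mathbb R^{n+m}$ are added to the right side of~\eqref{eq:sys},
\begin{align}\label{eq:iss}
\|z_k-z^*\|\le M\Big(e^{-\rho k}\|z_0-z^*\|+\max_{j<k}\|d_j\|\Big),\qquad\forall k\ge0.
\end{align}
\end{defi}

The goal is to find the best rate over all redesigns and to attain it with a local one.

\section{Redesign Methodology}\label{se:redesign}

\subsection{Convergence Rate under Time-Invariant Redesign}

The original system has rate $\mu$ on both classes, since $z\mapsto z-\nabla f(z)$ is a $(1-\mu)$-contraction. The obvious way to adapt \cite{shu} is to add momentum to the actuated states only. With constant coefficients and memory initially at rest, its HB and AGD terms are special cases of
\begin{align}\label{eq:lti}
\Delta u_k=\sum_{j=0}^k\big(F_jx_{k-j}+G_j\nabla_xf(z_{k-j})\big).
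\end{align}

\begin{theo}\label{th:lti}
Let $3\nu\le\gamma\le1/20$ and $\kappa\ge10$. If a redesign~\eqref{eq:lti} has rate $\rho$ on the quadratic members of Class-$\mathcal N(\mu,\nu,\gamma)$ with $n=m=1$, then $\rho\le51\mu$.
\end{theo}

\begin{proof}
We use a conformal map, as in the gain margin analyses of \cite{kpt,ugrinovskii}. Put $a=\sqrt\gamma\,x$ and $p=\sqrt{3\nu}\,y$, and consider
\begin{align*}
f=\tfrac c2a^2+\tfrac12(p-\epsilon a)^2-a,\qquad c\in[\sigma,1],\quad\epsilon\in\{0,1\}.
\end{align*}
These functions satisfy~\eqref{eq:N} because
\begin{align}\label{eq:third}
\tfrac13(a^2+p^2)\le a^2+(p-\epsilon a)^2\le3(a^2+p^2).
\end{align}
Let $\delta=1-e^{-\rho}$. The case $\epsilon=0$, $y_0\ne0$ shows that $\delta\le3\nu$.

Now let $z_0=0$, and write $\hat a=\sum_ka_k\zeta^{-k}$, with $\hat F,\hat G$ defined likewise. We have $\hat G\ne1$, since otherwise $x$ would stay at zero. As formal series, \eqref{eq:sys} and~\eqref{eq:lti} give
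\begin{align*}
(1-\zeta^{-1})\hat a=\frac1{\chi+Z},\qquad\chi=\frac{\zeta-1-\hat F}{\gamma(1-\hat G)},\qquad Z=c+\epsilon\frac{\zeta-1}{\zeta-1+3\nu}.
\end{align*}
The left side is analytic for $|\zeta|>e^{-\rho}$, and its value at $\zeta=1$ is $\lim a_k=1/c$. Hence $\chi$ is meromorphic on the disc $|\zeta-1|<\delta$ and real on the real axis, $\chi(1)=0$, and $\chi+Z$ has no zero in the disc.

Taking $\epsilon=0$ shows that $\chi$ omits $[-1,-\sigma]$. So $\psi=(\chi+\sigma)/(\sigma(\chi+1))$ is analytic, omits $(-\infty,0]$ and has $\psi(1)=1$. Harnack's inequality for $\operatorname{Re}\sqrt\psi>0$ gives $0<\psi\le25/9$ on $[1-\delta/4,1]$. As $\sigma\le1/9$, the function $\chi$ is finite on this interval and
\begin{align*}
\chi+\sigma=\frac{\sigma\psi(1-\sigma)}{1-\sigma\psi}\le\frac{25}7\sigma.
\end{align*}
Finally take $c=\sigma$ and $\epsilon=1$. Then $\chi+Z$ is positive at $1$, and therefore also at $1-\delta/4$. This gives $\delta/(12\nu)<25\sigma/7$. Since $\sigma\nu\le10\mu/9$ and $\delta\le1/20$, we obtain $\rho\le\delta/(1-\delta)\le51\mu$.
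\end{proof}

A legacy state lags behind a moving $x$ and drags on it like friction of unknown size. The redesigns below pause until this lag has died out, and apply momentum only between pauses. The next lemma says how small the remaining lag must be. In it, $E_j$ will measure the state error at the start of period $j$.

\begin{lem}\label{lem:agd}
Let $\Phi\in\mathscr S_{q,1}$ for an inner product with norm $|\cdot|$, and let $x^*$ minimize $\Phi$. Put $\theta=\sqrt q$. Let $s_{-1}=s_0$ and
\begin{align}\label{eq:mom}
r_j=s_j+\frac{1-\theta}{1+\theta}(s_j-s_{j-1}).
\end{align}
Suppose that $E_j,D\ge0$ and $\eta_j=\frac{\theta^3}{128}(E_j+|r_j-x^*|)+D$ satisfy
\begin{align}\label{eq:lag}
|s_{j+1}-r_j+\nabla\Phi(r_j)|\le\eta_j,\qquad E_{j+1}\le|r_j-x^*|+\eta_j,\qquad\forall j\ge0.
\end{align}
Then $E_j+|r_j-x^*|\le\frac{16}q\big[(1-\frac\theta4)^j(E_0+|r_0-x^*|)+\frac{4D}\theta\big]$.
\end{lem}

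\begin{proof}
See Appendix~\ref{ap:agd}.
\end{proof}

\subsection{Systems in Class-$\mathcal L$}

\subsubsection{Redesign via a Hold-and-Release Method}
Algorithm~\ref{alg:hold} holds $x$ until $y$ has settled, and then lets the system run freely. It combines samples of the free motion with Chebyshev weights, as in \cite{golub}. Here $\mathsf T_h$ is the Chebyshev polynomial of degree $h$.

\begin{algorithm}
\caption{Hold-and-release method}\label{alg:hold}
\textbf{Setting:} $t=\lceil1/\nu\rceil$, $h=\lceil6+2\ln\kappa\rceil$, $\theta^2=q=h^2/(\kappa+h^2)$, $s_{-1}=s_0=x_0$, and
\begin{align*}
\pi(w)=\sum_{i=0}^h\pi_iw^i=\frac{1+\mathsf T_h\big(2(1+1/\kappa)w-1\big)}{1+\mathsf T_h(1+2/\kappa)}.
\end{align*}
In period $j=0,1,\dots$, compute $r_j$ from~\eqref{eq:mom} and proceed as follows.
\begin{enumerate}
\item Hold: apply $\Delta u_k=r_j-x_k+\nabla_xf(z_k)$ for $ht+1$ steps.
\item Release: apply $\Delta u_k=0$ for $ht$ steps. Let $x^{(i)}$ be the value of $x$ after $it$ of these steps.
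\item Set $s_{j+1}=\sum_{i=0}^h\pi_ix^{(i)}$.
\end{enumerate}
\end{algorithm}

\begin{theo}\label{th:linup}
Algorithm~\ref{alg:hold} is a local redesign. On Class-$\mathcal L(\mu,\nu)$ it has rate $\sqrt{\mu\nu}/150$ with gain $C\mu^{-7}$, where $C$ is an absolute constant.
\end{theo}

\begin{proof}
Since $\pi(1)=1$, the algorithm commutes with translations, and we may take $z^*=0$. Its period is $T=2ht+1\le5h/\nu$. Define $Y=-Q_{yy}^{-1}Q_{yx}$, $Jr=(r,Yr)$ and the Schur complement $S=J^TQJ$. Then
\begin{align}\label{eq:schur}
QJ=BS,\qquad\|z\|_Q^2=\|x\|_S^2+\|y-Yx\|_{Q_{yy}}^2.
\end{align}

\emph{Ideal period.} The spectrum of $W=(I-Q)^t$ lies in $[0,e^{-1/\kappa}]\subset[0,(1+1/\kappa)^{-1}]$. Since $|\mathsf T_h|\le1$ on $[-1,1]$ and $\mathsf T_h(1+2/\kappa)\ge1+2h^2/\kappa$, we get $0\preceq\pi(W)\preceq(1-q)I$. A release that starts at $Jr$ returns $Kr$, where
\begin{align*}
K=B^T\pi(W)J=S^{-1/2}U^T\pi(W)US^{1/2},\qquad U=Q^{1/2}JS^{-1/2}=Q^{-1/2}BS^{1/2}.
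\end{align*}
As $U^TU=I$, the matrix $K$ is self-adjoint for the $S$-inner product, with spectrum in $[0,1-q]$. In that inner product, $Kr=r-\nabla\Phi(r)$ for a quadratic $\Phi\in\mathscr S_{q,1}$ minimized at $0$.

\emph{Actual period.} Put $E_j=\sqrt\mu\,\|z_{jT}\|$, and suppose first that period $j$ has no disturbance. After its first step, $x=r_j$ and
\begin{align*}
\|y-Yr_j\|\le\|z_{jT}\|+\|Jr_j\|\le(E_j+\|r_j\|_S)/\sqrt\mu.
\end{align*}
The rest of the hold multiplies $y-Yr_j$ by $(I-Q_{yy})^{ht}$. For $\lambda\in[\nu,1]$ we have $\sqrt\lambda(1-\lambda)^{ht}\le\sqrt\lambda e^{-h\lambda/\nu}\le\sqrt\nu e^{-h}$. So the release starts at $Jr_j+v$ with
\begin{align*}
\|v\|_Q\le\sqrt\kappa\,e^{-h}(E_j+\|r_j\|_S)\le\frac{\theta^3}{128}(E_j+\|r_j\|_S)
\end{align*}
where we used $q\ge1/(2\kappa)$ and $e^6>128\cdot2^{3/2}$. By~\eqref{eq:schur}, $\|s_{j+1}-Kr_j\|_S\le\|\pi(W)v\|_Q\le\|v\|_Q$. Also $E_{j+1}\le\|z_{(j+1)T}\|_Q\le\|r_j\|_S+\|v\|_Q$.

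\emph{Disturbances.} The linear part of each step is nonexpansive. Disturbances bounded by $\bar d$ within a period therefore move its states by at most $T\bar d$. The roots of $w\mapsto\mathsf T_h(2(1+1/\kappa)w-1)$ are positive, so the absolute values of its coefficients sum to $\mathsf T_h(3+2/\kappa)\le10^h$. Hence $\sum_i|\pi_i|\le10^h$, and~\eqref{eq:lag} holds with $D=10^hT\bar d$.

During period $j$ we have $\|z_k\|\le2(E_j+\|r_j\|_S)/\sqrt\mu+T\bar d$, and initially $E_0+\|r_0\|_S\le2\|z_0\|$. Lemma~\ref{lem:agd} gives~\eqref{eq:iss} with $\rho=\theta/(4T)$ and $M=O(\mu^{-1/2}q^{-3/2}10^hT)=O(\mu^{-7})$. Finally $h\le7\sqrt\kappa$, so $\theta\ge h/\sqrt{50\kappa}$ and $\rho\ge\sqrt{\mu\nu}/150$.
\end{proof}

\subsubsection{Limit on Any Redesign}

\begin{theo}\label{th:linlow}
Let $\nu\le1/60$ and $M\ge8$. If a redesign has rate $\rho$ with gain $M$ on Class-$\mathcal L(\mu,\nu)$, then
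\begin{align*}
\rho\le270\sqrt{\mu\nu}\,\ln M.
\end{align*}
\end{theo}

\begin{proof}
See Appendix~\ref{ap:linlow}.
\end{proof}

Among redesigns with gain polynomial in $1/\mu$, Algorithm~\ref{alg:hold} is thus optimal within a factor $O(\ln(1/\mu))$.

\begin{rem}
Some restriction on the gain is needed in Theorem~\ref{th:linlow}. Without disturbances, Chebyshev extrapolation of $O(\mu^{-1/2}\ln(1/\mu))$ free steps finds $x^*$ to within $\mu\|z_0-z^*\|$. A hold of $O(1/\nu)$ steps then halves the error. The extrapolation weights, however, are exponentially large in $\mu^{-1/2}$.
\end{rem}

\subsection{Systems in Class-$\mathcal N$}

\subsubsection{Redesign via a Pinning Method}
A \emph{round at $r$} consists of $t=\lceil4/\nu\rceil\le5/\nu$ steps with $\Delta u_k=-\Gamma(x_k-r)$. It performs gradient descent on $g_r(z)=f(z)+\frac12\|x-r\|_\Gamma^2$. Let $z(r)=(x(r),y(r))$ minimize $g_r$, and define
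\begin{align*}
\Phi(r)=g_r(z(r)),\qquad|r|=\|r\|_\Gamma,\qquad[z]=\max\{\sqrt\nu\,\|z\|,|x|\}.
\end{align*}

\begin{lem}\label{lem:round}
For a system in Class-$\mathcal N(\mu,\nu,\Gamma)$ the following hold.
\begin{enumerate}
\item In the $\Gamma$-inner product, $\Phi\in\mathscr S_{1/\kappa,1}$ and $\nabla\Phi(r)=r-x(r)$. The minimizer of $\Phi$ is $x^*$, and $z(x^*)=z^*$.
\item $[z(r)-z(r')]\le|r-r'|$.
\item A round at $r$ at least halves $[z-z(r)]$, and $\|z-z(r)\|$ does not increase during the round.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:N}, $\min_yf(\cdot,y)$ is $\sigma$-strongly convex in $|\cdot|$. The function $\Phi$ is its Moreau envelope, whose modulus is $\sigma/(1+\sigma)=1/\kappa$. This gives 1).

Both $g_r-\frac\nu2\|z\|^2$ and $g_r-\frac12|x|^2$ are convex, so
\begin{align}\label{eq:growth}
g_r(z)-g_r(z(r))\ge\tfrac12[z-z(r)]^2.
\end{align}
Take $z=z(r')$ and add the same inequality with $r$ and $r'$ exchanged. The result is $[z(r)-z(r')]^2\le\langle r-r',x(r)-x(r')\rangle_\Gamma$, which gives 2).

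For a convex $g$ with $1$-Lipschitz gradient, unit gradient steps are nonexpansive and satisfy $g(z_t)-\min g\le\|z_0-\arg\min g\|^2/(2t)$ \cite[Theorem 3.1]{beck}. For a round this is at most $[z_0-z(r)]^2/8$, and~\eqref{eq:growth} gives 3).
\end{proof}

Algorithm~\ref{alg:pin} applies AGD to the set point. It is the accelerated proximal scheme of \cite{guler,catalyst}, with the proximal term restricted to $x$ and the plant as the inner solver.

\begin{algorithm}
\caption{Pinning method}\label{alg:pin}
\textbf{Setting:} $h=\lceil7+\frac32\log_2\kappa\rceil$, $\theta=\kappa^{-1/2}$ and $s_{-1}=s_0=x_0$.

In period $j=0,1,\dots$, compute $r_j$ from~\eqref{eq:mom}, run $h$ rounds at $r_j$, and let $s_{j+1}$ be the final value of $x$.
\end{algorithm}

\begin{theo}\label{th:pin}
Algorithm~\ref{alg:pin} has rate $\sqrt{\mu\nu}/(20h)$ on Class-$\mathcal N(\mu,\nu,\Gamma)$. It is local if $\Gamma$ is diagonal.
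\end{theo}

\begin{proof}
Let $T=ht$ and $E_j=[z_{jT}-z^*]$. By Lemma~\ref{lem:round}, $[z_{(j+1)T}-z(r_j)]\le2^{-h}(E_j+|r_j-x^*|)$. Since $2^{-h}\le\theta^3/128$, condition~\eqref{eq:lag} holds with $D=0$. During period $j$ we have $\sqrt\nu\,\|z_k-z^*\|\le E_j+2|r_j-x^*|$, and initially $E_0+|r_0-x^*|\le2\|z_0-z^*\|$. Lemma~\ref{lem:agd} gives the rate $\theta/(4T)\ge\sqrt{\mu\nu}/(20h)$.
\end{proof}

The factor $h$ arises because every pause is long. Nesting short pauses inside rare long ones removes almost all of it.

\begin{theo}\label{th:nested}
There is a linear periodic redesign, which measures only $x$ and is local if $\Gamma$ is diagonal, with rate $2^{-O(\log^*\kappa)}\sqrt{\mu\nu}$ on Class-$\mathcal N(\mu,\nu,\Gamma)$. The implied constant is absolute.
\end{theo}

\begin{proof}
See Appendix~\ref{ap:nested}.
\end{proof}

\subsubsection{Limit on Any Redesign}
The classical lower bound \cite{nemirovski,nesterov} uses a chain whose directions are revealed one per step. In \cite{scaman}, distance in a communication graph slows each revelation. Here each link has to be slowed by about $1/\nu$ steps against a centralized controller. A slow legacy state is not enough for this, because a large input can move it quickly. We use instead the convex cell
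\begin{align*}
H(a,p,w)=\tfrac12(a-p)^2+\tfrac12(a-p-w)_+^2+\tfrac12w^2.
\end{align*}
Its input is $a$ and its output is $(p-3w)_+$, which equals $a_+$ in steady state. Pushing $p$ upward also raises $w$, and no input can push $w$ back down.

\begin{lem}\label{lem:delay}
Let $0<\eta<1$, $p_0=w_0=0$ and $(p_{k+1},w_{k+1})=(p_k,w_k)-\eta\nabla_{(p,w)}H(a_k,p_k,w_k)$. For every real sequence $(a_k)$, we have $p_k\le3w_k$ for all $k\le1/(4\eta)$.
\end{lem}

\begin{proof}
Put $b_k=(a_k-p_k-w_k)_+$. Then $w_{k+1}=(1-\eta)w_k+\eta b_k$, so $0\le w_j\le(1-\eta)^{j-k}w_k$ for $j\le k$. Since $a_k-p_k\le b_k+w_k$,
\begin{align*}
p_{k+1}-p_k=\eta(a_k-p_k+b_k)\le\eta(2b_k+w_k)=2(w_{k+1}-w_k)+3\eta w_k.
\end{align*}
Summing gives $p_k\le2w_k+3\eta\sum_{j<k}w_j\le\big(3(1-\eta)^{-k}-1\big)w_k$. For $k\le1/(4\eta)$ we have $(1-\eta)^k\ge3/4$, and the claim follows.
\end{proof}

\begin{theo}\label{th:nonlow}
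Let $3\nu\le\gamma\le1/20$ and $\kappa\ge2$. For every redesign and every $k\ge0$, there is a system in Class-$\mathcal N(\mu,\nu,\gamma I)$, of dimension $O(k+1/\nu)$, whose trajectory from $z_0=0\ne z^*$ satisfies
\begin{align*}
\|z_k-z^*\|\ge\tfrac1{40}\,e^{-71\sqrt{\mu\nu}\,k}\,\|z_0-z^*\|.
\end{align*}
In particular, no redesign has a rate above $71\sqrt{\mu\nu}$ on this class.
\end{theo}

\begin{proof}
\emph{Construction.} Let $\tau=\lfloor1/(12\nu)\rfloor\ge1/(15\nu)$, $j=\lfloor k/\tau\rfloor+1$ and $N=2j$. Take $n=N(\tau+1)+1$ and $m=2N$. Let $\lambda\in(0,1)$ solve $(1-\lambda)^2=11\sigma\lambda$, so that $\lambda\ge e^{-\sqrt{11\sigma}}$, and put $b=(1-\lambda)/11$. For orthonormal $o_1,\dots,o_N\in\mathbb R^n$ to be chosen, set
\begin{align*}
a_i=\sqrt\gamma\,o_i^Tx,\qquad(p_1,w_1,\dots,p_N,w_N)=\sqrt{3\nu}\,y.
\end{align*}
Subscripts of $a,p,w$ now label cells. With the constant $a_{N+1}=\lambda^{N+1}$, define
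\begin{align*}
f=\frac{\sigma\gamma}2\|x\|^2-ba_1+\sum_{i=1}^N\Big(H(a_i,p_i,w_i)+\tfrac12(p_i-3w_i-a_{i+1})_+^2\Big).
\end{align*}

\emph{Class membership.} The second condition in~\eqref{eq:N} is immediate. By~\eqref{eq:third} and $\gamma\ge3\nu$, the terms $\frac\gamma2\|x\|^2+\frac12\sum_i((a_i-p_i)^2+w_i^2)$ alone are $\nu$-strongly convex. By the Cauchy--Schwarz inequality, the curvature of the $i$th summand is bounded by the quadratic form $5a_i^2+16p_i^2+15w_i^2+11a_{i+1}^2$, without the last term when $i=N$. The gradient of $f+\frac\gamma2\|x\|^2$ therefore has Lipschitz constant at most $\max\{18\gamma,48\nu\}\le1$.

\emph{Minimizer.} Take $x$ in the span of the $o_i$ and $(a_i,p_i,w_i)=\lambda^i(1,1-b,3b)$. Then $a_i-p_i=p_i-3w_i-a_{i+1}=b\lambda^i$ and $a_i-p_i-w_i<0$. The derivatives in $p_i$ and $w_i$ vanish, and the derivative in $a_i$ is $\sigma\lambda^i+b\lambda^i-b\lambda^{i-1}=0$. So this point is $z^*$.

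\emph{Choice of directions.} Let $f_i$ be $f$ with the sum stopped immediately after $H(a_i,p_i,w_i)$. It involves only $o_1,\dots,o_i$. Choose $o_1$ freely. Suppose that $o_1,\dots,o_i$ are chosen and that $p_i=w_i=0$ up to time $(i-1)\tau$ when the redesign runs on $f_i$. Lemma~\ref{lem:delay} with $\eta=3\nu$ shows that $p_i\le3w_i$ up to time $i\tau$ in that run. The legacy states of later cells remain zero.

For $i<N$, choose $o_{i+1}$ orthogonal to $o_1,\dots,o_i$ and to the states $x_0,\dots,x_{i\tau}$ of that run. The nonnegative function $f_{i+1}-f_i$ then vanishes at $z_0,\dots,z_{i\tau}$, and hence so does its gradient. The redesign is deterministic, so its runs on $f_i$ and $f_{i+1}$ agree up to time $i\tau$. This continues the induction. As $a_{N+1}>0$, the runs on $f_N$ and $f$ likewise agree up to time $N\tau$. Thus, in the run on $f$, cell $i+1$ has $a_{i+1}=p_{i+1}=w_{i+1}=0$ up to time $i\tau$, for each $i<N$.

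\emph{Error.} At time $k\le j\tau$, cells $j+1,\dots,2j$ are still at zero. The cells occupy orthogonal subspaces, so
\begin{align*}
\frac{\|z_k-z^*\|^2}{\|z^*\|^2}\ge\frac{\sum_{i=j+1}^{2j}\lambda^{2i}}{\sum_{i=1}^{2j}\lambda^{2i}}\ge\frac{\lambda^{2j}}2.
\end{align*}
Finally, $j\le15\nu k+1$ and $\sigma\le\min\{1,2/\kappa\}$. The claim follows from $15\sqrt{22}<71$ and $e^{-\sqrt{11}}/\sqrt2>1/40$.
\end{proof}

Table~\ref{tb:rates} collects the results.

\begin{table}[ht]
\centering
\caption{Worst-case rates, under the assumptions of Theorems~\ref{th:lti}--\ref{th:nonlow}.}\label{tb:rates}
\begin{tabular}{c|c|c|c}
\hline\hline
Class & Original or best LTI~\eqref{eq:lti} & Periodic redesign & Any redesign\\ \hline
$\mathcal L$ & $\Theta(\mu)$ & $\Omega(\sqrt{\mu\nu})$ & $O(\sqrt{\mu\nu}\ln M)$ with gain $M$\\ \hline
$\mathcal N$ & $\Theta(\mu)$ & $2^{-O(\log^*\kappa)}\sqrt{\mu\nu}$ & $O(\sqrt{\mu\nu})$\\ \hline\hline
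\end{tabular}
\end{table}

\subsection{Reconfiguration Steps}

Under partial actuation, the procedure of \cite{shu} becomes the following.
\begin{enumerate}
\item \textbf{Reverse-engineering:} Write the system as~\eqref{eq:sys} and bound $\mu$ and $\nu$. For a nonlinear system, find a gain $\Gamma$ that satisfies~\eqref{eq:N}.
\item \textbf{Acceleration:} Apply momentum to the set points, using Algorithm~\ref{alg:hold}, Algorithm~\ref{alg:pin} or the nested schedule of Theorem~\ref{th:nested}.
\item \textbf{Implementation:} Give the actuated channels a common step counter. The legacy states need neither the counter nor any modification.
\end{enumerate}

\section{Examples Revisited}\label{se:examples}

\subsection{Congestion Control with Legacy Sources}
Consider two links shared by three users, one on each link and one on both. Let $Q=\mu I+\frac14R^TR$ with $\mu<1/11$. The eigenvalues of $R^TR$ are $0,1,3$, so the original rate is of order $\mu$. Any two columns of $R$ have a Gram matrix with smallest eigenvalue at least $(3-\sqrt5)/2$. Hence we may take $\nu=1/11$ whichever single user is upgraded. By Theorem~\ref{th:linup}, that user alone can bring the whole network to a rate of order $\sqrt\mu$. This is the order that \cite{shu} obtains by modifying all three.

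\subsection{Diffusive Networks}
Assume~\eqref{eq:diff} with $T_{\rm rel}^{-1}I\preceq Q\preceq I/4$. Then $I-Q$ is the transition matrix of a random walk that may be absorbed. The entries of $Q_{yy}^{-1}\mathbf 1$ are the expected times until the walk is absorbed or hits an actuated node. Let $T_{\rm hit}$ bound these entries, and suppose that $8\le T_{\rm hit}\le T_{\rm rel}$. A suitable diagonal pinning gain then always exists.

\begin{prop}
Let $v=(0,Q_{yy}^{-1}\mathbf 1)/T_{\rm hit}$, and let $\Gamma_0$ be diagonal with entries $1/T_{\rm hit}-(Qv)_i>0$ at the actuated nodes. The network is in Class-$\mathcal N(\mu,\nu,c\Gamma_0)$ with $\nu=c/(2T_{\rm hit})$ and $\kappa=3+2T_{\rm rel}/T_{\rm hit}$. Consequently,
\begin{align*}
\sqrt{\mu\nu}\ge\frac{c}{5\sqrt{T_{\rm rel}T_{\rm hit}}}.
\end{align*}
\end{prop}

\begin{proof}
Extend $\Gamma_0$ by zero to the legacy nodes and put $\omega=1/T_{\rm hit}$. Then $0\le v\le\mathbf 1$, $\Gamma_0v=0$ and $Qv=\omega\mathbf 1-\Gamma_0\mathbf 1$. Therefore
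\begin{align*}
(Q+\Gamma_0-\tfrac\omega2I)(\mathbf 1+v)&=Q\mathbf 1+\tfrac\omega2(\mathbf 1-v)\ge0\\
(2Q+2\omega I-\Gamma_0)(2\cdot\mathbf 1-v)&=4Q\mathbf 1+2\omega(\mathbf 1-v)\ge0.
\end{align*}
If a symmetric $A$ has nonpositive off-diagonal entries and $Au\ge0$ for some $u>0$, then $\mathrm{diag}(u)A\,\mathrm{diag}(u)$ is diagonally dominant and $A\succeq0$. Hence $\frac\omega2I\preceq Q+\Gamma_0\preceq3Q+2\omega I\preceq I$ and $\Gamma_0\preceq(2+2\omega T_{\rm rel})Q$. With~\eqref{eq:diff}, these inequalities give~\eqref{eq:N}. The last bound follows from $\kappa\le5T_{\rm rel}/T_{\rm hit}$.
\end{proof}

For example, take a line of $N$ nodes whose ends are tied to a reference, with $Q=\frac1{16}\mathrm{tridiag}(-1,2,-1)$. Actuate every $\ell$th node, where $2\le\ell\le N/2$. Then $T_{\rm rel}$ is of order $N^2$ and we may take $T_{\rm hit}=2\ell^2$. For fixed $c$, the time constant falls from order $N^2$ to $O(N\ell)$, up to the factor in Theorem~\ref{th:nested}.

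\section{Conclusion and Future Work}\label{se:conclusion}

For the two classes and the parameter ranges considered here, the best rate available through a given set of inputs is essentially the geometric mean of the free and pinned rates. Periodic redesigns approach it, and LTI filters on the actuated channels do not.

The remaining gaps are a factor $2^{O(\log^*\kappa)}$ for Class-$\mathcal N$ and, at polynomial gain, a factor $O(\ln(1/\mu))$ for Class-$\mathcal L$. The numerical constants have not been optimized. We do not know whether the geometric mean is attainable for nonlinear systems when~\eqref{eq:N} is replaced by $f\in\mathscr S_{\mu,1}$ and $\nu$-strong convexity in $y$ alone. Randomized redesigns and partially actuated primal-dual systems are also left open.

\appendices

\section{Proof of Lemma~\ref{lem:agd}}\label{ap:agd}

We perturb the standard potential of AGD \cite{nesterov}. Put $v_j=s_{j-1}+(s_j-s_{j-1})/\theta$, so that $(1+\theta)r_j=s_j+\theta v_j$, and
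\begin{align*}
V_j=\big(2(\Phi(s_j)-\Phi(x^*))+q|v_j-x^*|^2\big)^{1/2}.
\end{align*}
Both $s_j$ and $v_j$, and hence $r_j$, lie within $V_j/\theta$ of $x^*$.

Let $g=\nabla\Phi(r_j)$, and suppose first that $s_{j+1}=r_j-g$. Then $v_{j+1}=(1-\theta)v_j+\theta r_j-g/\theta$. Smoothness and strong convexity give
\begin{align*}
\Phi(s_{j+1})\le{}&(1-\theta)\big(\Phi(s_j)+\langle g,r_j-s_j\rangle\big)-\tfrac12|g|^2\\
&+\theta\big(\Phi(x^*)+\langle g,r_j-x^*\rangle-\tfrac q2|r_j-x^*|^2\big)\\
\tfrac q2|v_{j+1}-x^*|^2\le{}&\tfrac q2\big((1-\theta)|v_j-x^*|^2+\theta|r_j-x^*|^2\big)+\tfrac12|g|^2\\
&-\theta\langle g,(1-\theta)v_j+\theta r_j-x^*\rangle.
\end{align*}
The inner products cancel in the sum, so $V_{j+1}^2\le(1-\theta)V_j^2$.

The function $\sqrt{2(\Phi-\Phi(x^*))}$ is $1$-Lipschitz, because $|\nabla\Phi|^2\le2(\Phi-\Phi(x^*))$. An error in $s_{j+1}$ causes the same error in $\theta v_{j+1}$. In general, therefore, $V_{j+1}\le(1-\theta/2)V_j+\sqrt2\,\eta_j$.

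Let $U_j=V_j+qE_j/8$. Then $E_j+|r_j-x^*|\le8U_j/q$, so $\eta_j\le\theta U_j/16+D$. By~\eqref{eq:lag},
\begin{align*}
U_{j+1}\le(1-3\theta/8)V_j+2\eta_j\le(1-\theta/4)U_j+2D.
\end{align*}
Iterating and using $U_0\le2(E_0+|r_0-x^*|)$ proves the lemma.\hfill$\square$

\section{Proof of Theorem~\ref{th:linlow}}\label{ap:linlow}

The delay cell is replaced by a line of legacy states. A signal that crosses the line early is exponentially weak, so a tiny disturbance can erase it.

\emph{Construction.} Let $\ell=\lfloor(2\nu)^{-1/2}\rfloor\ge5$ and $\omega=\ell\sqrt{8\mu}\le2$. Put
\begin{align*}
p=\lceil\omega^{-1}\ln M\rceil,\qquad N=2p,\qquad\tau=\lceil(\ell-2)^2/(5\ln M)\rceil
\end{align*}
so that $\ln M\le p\omega\le2\ln M$. Take $n=N(\tau+1)+2$. For orthonormal $o_0,\dots,o_N\in\mathbb R^n$, set $\xi_{i\ell}=o_i^Tx$. Let the other $\xi_j$ with $0<j<N\ell$ be the entries of $y$. Let $\lambda\in(0,1)$ solve $(1-\lambda)^2=8\mu\lambda$, so that $\lambda^\ell\ge e^{-\omega}$, and define
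\begin{align*}
f=\frac\mu2\|z\|^2-b\xi_0+\frac1{16}\sum_{j=0}^{N\ell-1}(\xi_j-\xi_{j+1})^2+\frac{1-\lambda}{16}\xi_{N\ell}^2.
\end{align*}
Then $\mu I\preceq Q\preceq(\mu+\frac12)I$ and $Q_{yy}\succeq\frac12\sin^2(\frac\pi{2\ell})I\succeq\frac1{2\ell^2}I\succeq\nu I$. The minimizer has $x^*$ in the span of the $o_i$ and $\xi_j$ proportional to $\lambda^j$. Choose $b>0$ so that $\|z^*\|=1$, and let $z_0=0$.

\emph{Disturbances and directions.} Stage $i=1,\dots,N$ consists of the steps $(i-1)\tau\le k<i\tau$. In it, $d_k$ acts only on $\xi_{i\ell-1}$ and equals $-\xi_{i\ell-2}(k)/8$, which cancels the inflow from the left. We can arrange that
\begin{align}\label{eq:zero}
\xi_j(k)=0\qquad\text{for }j\ge i\ell-1\text{ and }k\le i\tau.
\end{align}
Indeed, at points with this zero pattern, $f$ and $\nabla f$ are given by expressions that do not involve $o_i,\dots,o_N$. Run stage $i$ with those expressions. The legacy coordinates in~\eqref{eq:zero} stay at zero. Then choose $o_i$ orthogonal to $o_0,\dots,o_{i-1}$ and to $x_0,\dots,x_{i\tau}$. Once all directions are chosen, \eqref{eq:zero} holds and the run is a trajectory of $f$.

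\emph{Size of the disturbances.} We show by induction that $\|d_k\|\le M^{-4}$. If this holds before time $k$, then~\eqref{eq:iss} gives $\|z_j\|\le3M$ for $j\le k$. Let $k$ lie in stage $i$, and put $\alpha=10\ln M/(\ell-2)$. For $0\le s\le\ell-1$ and $0\le t\le k-(i-1)\tau$, we claim that
\begin{align*}
\big|\xi_{(i-1)\ell+s}\big((i-1)\tau+t\big)\big|\le3M\exp(-\alpha s+\alpha^2t/4).
\end{align*}
This holds when $t=0$, when $s=0$ and when $s=\ell-1$. The other coordinates are updated with the nonnegative weights $\frac18,\frac34-\mu,\frac18$. Since $\frac34+\frac14\cosh\alpha\le\cosh^2(\alpha/2)\le e^{\alpha^2/4}$, the claim follows by induction on $t$. For $s=\ell-2$ and $t\le\tau-1$ the exponent is at most $-5\ln M$, so $\|d_k\|\le M^{-4}$.

\emph{Error.} At time $p\tau$, all $\xi_j$ with $j\ge p\ell$ vanish. Hence
\begin{align*}
\frac{M^{-2}}{\sqrt2}\le\frac{\lambda^{p\ell}}{\sqrt2}\le\|z_{p\tau}-z^*\|\le Me^{-\rho p\tau}+M^{-3}.
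\end{align*}
Since $M\ge8$, this gives $\rho p\tau\le4\ln M\le4p\omega$. Thus $\rho\le20\omega\ln M/(\ell-2)^2$. The bounds $\ell-2\ge3\ell/5$ and $\ell\ge\frac56(2\nu)^{-1/2}$ yield $\rho\le270\sqrt{\mu\nu}\ln M$.\hfill$\square$

\section{Proof of Theorem~\ref{th:nested}}\label{ap:nested}

The proof alternates two known devices: recursive regularization \cite{allenzhu,lan}, and the accelerated proximal scheme with relative errors of \cite{monteiro}. Inner products are those of $\Gamma$.

Let $r$ be the current set point, initially $x_0$, and call $\delta=[z-z(r)]$ the \emph{lag}. By Lemma~\ref{lem:round}, the measurement $r-x$ is within $\delta$ of $\nabla\Phi(r)$. After $h$ rounds at $r'$, the lag is at most $2^{-h}(\delta+|r'-r|)$.

For $q\ge1/\kappa$, a \emph{$q$-objective} is a function $\Psi=\Phi+\frac12(q-1/\kappa)|\cdot-c|^2$, up to a constant, with $c$ known. It lies in $\mathscr S_{q,1+q}$, and its gradient at the set point is measured within $\delta$. Adding $\frac\alpha2|\cdot-c'|^2$ gives a $(q+\alpha)$-objective. Its \emph{error} is $R=|r-u|+\delta$, where $u$ minimizes $\Psi$.

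A \emph{$q$-routine} is a fixed number of rounds that at least halves the error of every $q$-objective. Its set points must be affine combinations of $c$, the initial set point and earlier measurements of $x$, with scalar coefficients that depend only on $q$ and $\kappa$. Let $\mathcal D(K)$ be the least number such that a $q$-routine with at most $\mathcal D(K)/\sqrt q$ rounds exists whenever $\max\{1/K,1/\kappa\}\le q\le4$.

We have $\mathcal D(3)\le48$. Indeed, for $q\ge1/3$, a measured gradient step of size $1/(1+q)$ gives $r'$ with $|r'-u|\le3R/4$. Four rounds at $r'$ leave a lag of at most $R/8$. Six repetitions, or $24$ rounds, halve the error.

\begin{prop}\label{pr:small}
Let $\Psi$ be a $q$-objective with error $R$, where $\max\{1/K,1/\kappa\}\le q\le4$. In at most $10\mathcal D(K)/\sqrt q$ rounds one reaches a set point $p$ with $|\nabla\Psi(p)|\le qR/8$ and lag at most $R$.
\end{prop}

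\begin{proof}
Put $q_j=4^jq$, and let $J\ge0$ be the first index with $q_J\ge1$. Start with $\Psi_0=\Psi$. For $j=0,\dots,J$, apply a $q_j$-routine to $\Psi_j$, seven times if $j=0$ and three times otherwise. Call the resulting set point $p_j$, and put $\Psi_{j+1}=\Psi_j+\frac32q_j|\cdot-p_j|^2$. The number of rounds is as claimed.

Let $u_j$ minimize $\Psi_j$. Since $u_{j+1}$ is a proximal point of $\Psi_j$ at $p_j$,
\begin{align*}
|p_j-u_{j+1}|^2+|u_{j+1}-u_j|^2\le|p_j-u_j|^2.
\end{align*}
Changing the objective therefore does not increase the error. With $R'=R/16$, the error after stage $j$ is at most $8^{-j-1}R'$. Summing the displacements gives $|u_J-p_j|\le8^{-j}R'/7$ for $j<J$. Now $\nabla\Psi(u_J)=-\sum_{j<J}3q_j(u_J-p_j)$ has norm at most $\frac67qR'$. Also $|\nabla\Psi(p_J)-\nabla\Psi(u_J)|\le2q_J8^{-J-1}R'\le\frac14qR'$. Take $p=p_J$.
\end{proof}

\begin{prop}\label{pr:rec}
For $K\ge3$, $\mathcal D(K)\le170\,\mathcal D(\ln^2K)+600$.
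\end{prop}

\begin{proof}
Put $\alpha=1/\ln^2K\in[1/K,1]$. Only $q<\alpha$ needs to be treated. Let $\Psi$ be a $q$-objective with minimizer $u$ and error $R$. Set
\begin{align*}
N=\lceil16\sqrt{\alpha/q}\,\rceil,\quad h=\lceil12+3\log_2K\rceil,\quad a_i=\frac i{2\alpha},\quad A_i=\frac{i(i+1)}{4\alpha}.
\end{align*}
Let $p_0=v_0$ be the current set point and $\delta_0$ the current lag. For $i=1,\dots,N$, do the following.
\begin{enumerate}
\item Run $h$ rounds at $r_i=(A_{i-1}p_{i-1}+a_iv_{i-1})/A_i$, leaving lag $\delta_i'$.
\item Apply Proposition~\ref{pr:small}, with $\ln^2K$ in place of $K$, to $\Psi+\frac\alpha2|\cdot-r_i|^2$. Call the result $p_i$.
\item Run $h$ rounds at $p_i$, leaving lag $\delta_i$. Set $v_i=v_{i-1}-a_i\tilde g_i$, where $\tilde g_i$ is the measured value of $g_i=\nabla\Psi(p_i)$.
\end{enumerate}

Let $u_i$ minimize the objective in 2), and let $w_i=g_i+\alpha(p_i-r_i)$ be its gradient at $p_i$. Then $|w_i|\le\frac{q+\alpha}8(|r_i-u_i|+\delta_i')$ and $|p_i-u_i|\le|w_i|/(q+\alpha)$. Hence $|w_i|\le\frac{2\alpha}7(|p_i-r_i|+\delta_i')$, and so $|w_i|^2\le\alpha^2(|p_i-r_i|^2+\delta_i'^2)$. Expanding gives
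\begin{align*}
|g_i|^2+2\alpha\langle g_i,p_i-r_i\rangle\le\alpha^2\delta_i'^2.
\end{align*}
Define $V_i=\big(2A_i(\Psi(p_i)-\Psi(u))+|v_i-u|^2\big)^{1/2}$. If $\tilde g_i$ were equal to $g_i$, convexity and $\alpha a_i^2\le A_i$ would give
\begin{align*}
V_i^2-V_{i-1}^2\le2A_i\langle g_i,p_i-r_i\rangle+a_i^2|g_i|^2\le\alpha A_i\delta_i'^2\le i^2\delta_i'^2.
\end{align*}
With the measurement error, we obtain $V_i\le V_{i-1}+i\delta_i'+a_i\delta_i$.

We show by induction that $V_i\le2R$ and $\delta_i\le R$. Initially $V_0,\delta_0\le R$. Suppose that the bounds hold up to $i-1$. Since $|p_j-u|\le V_j/\sqrt{qA_j}$ for $j\ge1$, the points $p_{i-1}$, $v_{i-1}$ and $r_i$ lie within $3\sqrt KR$ of $u$. Also $|r_i-u_i|\le|r_i-u|$. It follows that
\begin{align*}
\delta_i',\ \delta_i\le7\sqrt K\,2^{-h}R\le R/4.
\end{align*}
Using $N\le17\sqrt K$ and $i+a_i\le2NK$, we get $V_i\le R+14\cdot17^2K^{5/2}2^{-h}R\le2R$.

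Finally $qA_N\ge64$, so $|p_N-u|+\delta_N\le R/2$, and the procedure is a $q$-routine. Since $N\le17\sqrt{\alpha/q}$ and $h\sqrt\alpha\le17$, its number of rounds is at most
\begin{align*}
N\Big(2h+\frac{10\mathcal D(\ln^2K)}{\sqrt\alpha}\Big)\le\frac{170\,\mathcal D(\ln^2K)+600}{\sqrt q}.
\end{align*}
\end{proof}

Starting from $\kappa$, the map $K\mapsto\ln^2K$ reaches $[1,3]$ in $O(\log^*\kappa)$ iterations. Proposition~\ref{pr:rec} therefore gives $\mathcal D(\kappa)\le2^{O(\log^*\kappa)}$. Now repeat a $(1/\kappa)$-routine for $\Psi=\Phi$. The error starts at no more than $3\|z_0-z^*\|$ and halves in each period of at most $5\mathcal D(\kappa)/\sqrt{\mu\nu}$ steps. Within a period the set points are fixed affine combinations. By Lemma~\ref{lem:round} and induction over the rounds, $\|z_k-z^*\|$ is thus bounded by the error at the start of the period times a constant that depends only on $\mu$ and $\nu$. The redesign has rate $(\ln2)\sqrt{\mu\nu}/(5\mathcal D(\kappa))$.\hfill$\square$

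\end{document}
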